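\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\Id}{\mathbf I}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Exact Minimax Rates for the Loading Matrix\\ in Factor Models with Pure Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=AZ+E$ be a $p$-dimensional factor model in which each row of $A$ has $\ell_1$ norm at most one and at most $s$ non-zero entries, and each of the $K$ factors has two pure variables at unknown positions. We determine, up to absolute constants, the Gaussian minimax rate for $A$ in the maximal row-wise $\ell_q$ norm, for every $q\in[1,\infty]$. The rate is an explicit function of $n,p,K,s$ and a lower bound $\kappa$ on the smallest eigenvalue of $C=\Cov(Z)$. For $q=\infty$ it is $1\wedge\kappa^{-1}\sqrt{\log p/n}$, even when $K>n$ and neither $A$ nor $C^{-1}$ is sparse. Whenever consistent estimation is possible, one polynomial-time estimator attains the rate for all $q$, without knowing $K$, $s$ or $\kappa$.

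This closes the gap between the upper and lower bounds of Bing, Bunea, Ning and Wegkamp. Their upper bound contains $\|C^{-1}\|_{\infty,1}$, which can be of order $\sqrt K$ for well-conditioned $C$. We show that a polynomial loss is unavoidable in any analysis based only on the entrywise accuracy of the sample covariance matrix, and we avoid it by a one-pass approximate inversion of the population covariance. The method also recovers the overlapping clusters defined by $A$ under the optimal signal condition. If the coordinates of $X$ are only marginally sub-Gaussian, our bounds hold with an additional factor $\sqrt{\log n}$, and we prove that this factor is needed.
\end{abstract}

\section{Introduction}

We observe $n$ independent copies of a random vector
\begin{equation}\label{mod}
X=AZ+E\in\RR^p,
\end{equation}
and wish to estimate the $p\times K$ matrix $A$. The vectors $Z$ and $E$ are centered, unobserved and uncorrelated with each other, and $\Gamma=\Cov(E)$ is diagonal. With $C=\Cov(Z)$, the covariance matrix of $X$ is
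\[
\Sigma=\Theta+\Gamma,\qquad \Theta=ACA^T .
\]
The dimension $K$ is unknown, and $p$ and $K$ may exceed $n$. Write $A_j\in\RR^K$ for the $j$th row of $A$, and $e_a$ for the $a$th canonical basis vector. We assume:
\begin{itemize}
\item[(i)] $\|A_j\|_1\le1$ for every $j$;
\item[(ii)] each set $I_a=\{j:A_j=\pm e_a\}$, $1\le a\le K$, has at least two elements;
\item[(iii)] $\lambda_{\min}(C)\ge\kappa>0$.
\end{itemize}
We choose units so that $\max_j\Sigma_{jj}\le1$; in particular, $\kappa\le1$. The elements of $I=\bigcup_aI_a$ are called pure variables. The supports $G_a=\{j:A_{ja}\neq0\}$ of the columns of $A$ form overlapping clusters of variables.

This estimation problem was posed by \citet{BBNW}. As they do, we measure the error by
\[
L_q(\wh A,A)=\min_P\max_{1\le j\le p}\|\wh A_j-(AP)_j\|_q,\qquad 1\le q\le\infty,
\]
where $P$ ranges over signed permutation matrices. Let $\mathcal A_s$, for $1\le s\le K$, be the set of matrices that satisfy (i) and (ii) and have at most $s$ non-zero entries in each row. In addition to (i)--(iii), \citet{BBNW} require that the separation $\nu=\min_{a\ne b}(C_{aa}\wedge C_{bb}-|C_{ab}|)$ be positive, with $\nu^2\gtrsim\|C\|_\infty\sqrt{\log(p\vee n)/n}$. Their Theorem 4 bounds the error of their estimator, LOVE, by a multiple of
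\begin{equation}\label{oldup}
s^{1/q}\,\frac{\|C\|_\infty}{\nu}\,\|C^{-1}\|_{\infty,1}\sqrt{\frac{\log(p\vee n)}{n}},
\end{equation}
where $\|\cdot\|_{\infty,1}$ is the largest $\ell_1$ norm of a row. For $\Gamma=\sigma^2\Id$, their Theorem 6 gives a minimax lower bound of order
\begin{equation}\label{oldlow}
s^{1/q}\sqrt{\frac{\sigma^2}{\lambda_{\max}(C)}}\sqrt{\frac{\log(K/s)}{n}}.
\end{equation}

These bounds agree up to logarithms if all the quantities involving $C$ are of constant order. Boundedness of $\|C^{-1}\|_{\infty,1}$, however, is a sparsity assumption on the partial correlations of the factors. This norm can be of order $\sqrt K$ when $\nu$ and all eigenvalues of $C$ are of order one, and then \eqref{oldup} is uninformative for $K\ge n$. The two bounds also depend differently on the strength of the factors and on $p$. We find the rate that lies between them.

\subsection{Our contributions}

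\paragraph{1. The minimax rate.} Define
\begin{equation}\label{rate}
R_q(s,\kappa)=\max_{1\le k\le s}\ k^{1/q}\min\left\{\frac1k,\ \frac1\kappa\sqrt{\frac{\log(eK/k)+k^{-1}\log p}{n}}\right\},
\end{equation}
where $k$ is an integer. Let $p\ge3K\vee\log n$ and $\kappa\le1/2$. Theorems \ref{upper} and \ref{lower} show that $R_q(s,\kappa)$ is the minimax rate, in probability, over Gaussian models satisfying (i)--(iii) with $A\in\mathcal A_s$. The constants are absolute. The sparsity is unrestricted, and there is no condition on $\nu$, $\|C^{-1}\|_{\infty,1}$ or $\lambda_{\max}(C)$.

\paragraph{2. An adaptive estimator.} The estimator of Section \ref{sec:est} runs in polynomial time and uses none of $K,s,\kappa,q$. Its main step takes a unit vector $x$ and, in effect, finds $u$ with
\[
\|u\|_2\lesssim\kappa^{-1},\qquad \|Cu-x\|_\infty\lesssim\kappa^{-1}\sqrt{\log p/n}.
\]
The second inequality concerns the \emph{population} matrix $C$, and it holds without sparsity and for $K>n$. The step tolerates imperfect proxies for the factors, so it can also be used to locate the pure variables. It yields simultaneous confidence intervals for the entries of $A$, and cluster recovery under the optimal signal condition (Theorems \ref{forms} and \ref{clusters}).

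\paragraph{3. Two further lower bounds.} A guarantee derived only from an entrywise bound on $\wh\Sigma-\Sigma$ cannot be better than $(\log p/n)^{1/4}$ for $q=\infty$ and large $s$, even if $\kappa$ and $\nu$ are constant (Proposition \ref{barrier}). If only the individual coordinates of $X$ are assumed sub-Gaussian, as in \citet{BBNW}, our upper bound is multiplied by $\sqrt{\log n}$. Proposition \ref{marginal} shows that no estimator avoids this factor in general.

\medskip
The table compares the bounds for Gaussian data, $q=\infty$, $n\le p$ and $\kappa\gtrsim\sqrt{\log p/n}$.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
 & This paper & \citet{BBNW}, Theorems 4 and 6\\\hline
Upper bound & $\kappa^{-1}\sqrt{\log p/n}$ & $\nu^{-1}\|C\|_\infty\|C^{-1}\|_{\infty,1}\sqrt{\log p/n}$\\\hline
Lower bound at $C=\kappa\Id$, $\Gamma=\Id/2$ & $\kappa^{-1}\sqrt{\log p/n}$ & $\kappa^{-1/2}\sqrt{\log(K/s)/n}$\\\hline
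Separation condition & none & $\nu>0$, $\ \nu^2\gtrsim\|C\|_\infty\sqrt{\log p/n}$\\\hline
\end{tabular}
\end{center}

Section \ref{sec:related} discusses related work and the origin of the tools we use. The proofs are in the Appendix.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $\|M\|_\infty=\max_{i,j}|M_{ij}|$, and $\Id$ for an identity matrix. For an ordered list $S$ of indices, $M_S$, $M_{\cdot S}$ and $M_{SS}$ denote the corresponding rows, columns and principal submatrix of $M$, and $v_S$ is the corresponding subvector of $v$. The functions $\sinh$ and $\cosh$ act coordinatewise, and $\sgn(0)=1$. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $\lesssim$, $\asymp$ hide such constants. The absolute constants $c_0,c_1$ (large) and $\alpha$ (small) are fixed in \eqref{constants}.

\section{Identifiability}\label{sec:id}

\begin{prop}\label{ident}
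Under (i)--(iii), $\Sigma$ determines $K$, and determines $A$ up to a signed permutation of its columns.
\end{prop}

We claim no novelty for this statement; see \citet[Theorem 11]{BBW23} for identifiability without a condition on $\nu$. We include a short proof because the estimator follows it. A variable whose covariances are replicated by those of another variable has an identifiable noise variance. The set $H$ of such variables contains $I$, and $\Theta_{\cdot H}$ is determined by $\Sigma$. The rows of $\Theta_{\cdot H}$ and their negatives have as convex hull a linear image of the $\ell_1$ ball, and its vertices are the pure variables.

\section{Estimation}\label{sec:est}

Divide the sample into five folds of size $m=\lfloor n/5\rfloor$, and set
\[
\delta=c_0\gamma\sqrt{\log p/n}.
\]
Here $\gamma\ge1$ is a known bound on the tails of $X$, defined in \eqref{mgf} below. It is an absolute constant for Gaussian data. The first fold gives $\wh K$ and one provisional pure variable per factor. Folds 2 and 3 improve these variables. Folds 4 and 5 estimate linear forms in the rows of $A$, from which $\wh A$ is computed. If a step is undefined, the procedure returns the zero matrix.

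\subsection{Estimation of $K$ and of provisional pure variables}\label{sec:first}

Let $\wh\Sigma$ be the average of $XX^T$ over the first fold. Call $j\ne i$ a \emph{partner} of $i$ if
\begin{equation}\label{partner}
\bigl|\wh\Sigma_{ik}-\sgn(\wh\Sigma_{ij})\wh\Sigma_{jk}\bigr|\le2\delta\quad\text{for all }k\notin\{i,j\}.
\end{equation}
Let $H$ be the set of indices that have a partner. Define a diagonal matrix $\wh\Gamma$ by $\wh\Gamma_{ii}=\wh\Sigma_{ii}-|\wh\Sigma_{ij}|$ if $i\in H$ and $j$ is its first partner, and by $\wh\Gamma_{ii}=0$ otherwise. Put
\[
\N=\bigl\{w\in\RR^H:\|w\|_1\le4,\ \|(\wh\Sigma-\wh\Gamma)_{HH}\,w\|_\infty\le20\delta\bigr\},\qquad
d(x)=\min\{\|w\|_1:x-w\in\N\}.
\]
The polytope $\N$ describes the approximate linear relations among the rows of $A_H$, and $d(x)$ is a proxy for $\|A_H^Tx\|_1$. For $j\in H$, let
\[
F_j=\bigl\{y\in\{\pm e_l:l\in H\}:d(e_j-y)>\alpha\bigr\}\subset\RR^H .
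\]
Retain $j$ if $e_j-w\notin\N$ for every $w$ in the convex hull of $F_j$. Join two retained indices $i,j$ if $d(e_i-e_j)\wedge d(e_i+e_j)\le1/2$. Let $\wh K$ be the number of connected components of this graph, and let $S_0$ be a list containing one index from each component. Each of these tests is a linear program.

\subsection{Approximate inversion}\label{sec:inv}

The following routine uses two new folds. Its inputs are a list $S$ of $\wh K$ indices in $H$, a finite set $\T\subset\RR^{\wh K}$ of unit vectors, and a number $\rho=\rho(h)\in[\delta,h]$ for each $h$ in the grid
\[
\mathcal D=\{1,1/2,1/4,\dots\}\cap[100\delta,1].
\]
One can think of $h$ as a guess at a small multiple of $\kappa$.

\begin{enumerate}
\item Let $Y_1,\dots,Y_m$ be the observations of $X_S$ in the first of the two folds. For each $h\in\mathcal D$ and $x\in\T$, start from $\Lambda_0=0\in\RR^{\wh K}$ and compute, for $t=1,\dots,m$,
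\begin{equation}\label{rec}
v_t=\frac{\sinh(\Lambda_{t-1})}{\sum_a\cosh(\Lambda_{t-1,a})},\qquad
\Lambda_t=\Lambda_{t-1}+\frac h{\gamma^2}\Bigl\{\rho x-(Y_tY_t^T-\wh\Gamma_{SS})v_t\Bigr\}.
\end{equation}
Set $u_h(x)=(m\rho)^{-1}\sum_{t=1}^mv_t$. Note that $\|v_t\|_1\le1$, so $\|u_h(x)\|_1\le1/\rho$.
\item With $\wh\Sigma'$ the average of $XX^T$ over the other fold, set $\wh f^{\,h}(x)=(\wh\Sigma'-\wh\Gamma)_{\cdot S}\,u_h(x)\in\RR^p$.
\item Accept $h$ if
\begin{equation}\label{accept}
\|u_h(x)\|_2\le1/h\quad\text{and}\quad\|\wh f^{\,h}_S(x)-x\|_\infty\le\rho/h\qquad\text{for all }x\in\T.
\end{equation}
Return the largest accepted value $\wh h$, and $\wh f=\wh f^{\,\wh h}$.
\end{enumerate}
The vector $\wh f(x)$ estimates $Ax$.

\subsection{Refinement of the pure variables}\label{sec:refine}

Run the routine on folds 2 and 3 with $S=S_0$, $\T=\{e_1,\dots,e_{\wh K}\}$ and $\rho(h)=h/100$. Call the selected grid value $\wh h_1$. For each $a$, let $j_a$ maximize $|\wh f_j(e_a)|$ over $j\in H$, and put $S_1=(j_1,\dots,j_{\wh K})$. This run may have a bias of constant order. The bias is a linear function of $A_j$, and it is too small to move the maximum away from the vertex $\pm e_a$. The accuracy of $j_a$ is therefore governed by the stochastic error alone.

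\subsection{Estimation of $A$ and of the overlapping groups}\label{sec:final}

Call a non-empty set $T=\{t_1<\dots<t_\ell\}\subseteq[\wh K]$ \emph{admissible} if
\[
\sum_{i=2}^{\ell}\bigl\{1+\log(t_i-t_{i-1})\bigr\}\le\log p.
\]
Let $\T_*$ consist of the vectors $z/\|z\|_2$, where $z\ne0$ is an integer vector supported in an admissible set $T$ and $\|z\|_1\le2|T|$. It contains every $e_a$. By Lemma \ref{tests}, it has polynomial size and still controls the Euclidean norm on every set of coordinates.

Run the routine on folds 4 and 5 with $S=S_1$, $\T=\T_*$ and $\rho(h)=\delta$. Call the selected grid value $\wh h_2$. From now on, $\wh f$ denotes the output of this second run. Set $\wh\mu=125\,\delta/(\wh h_1\wedge\wh h_2)$, and estimate each row of $A$ by
\begin{equation}\label{LP}
\wh A_j\in\arg\min\bigl\{\|b\|_1:\ |b^Tx-\wh f_j(x)|\le\wh\mu\ \text{ for all }x\in\T_*\bigr\}.
\end{equation}
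The pure variables and the clusters are estimated by
\[
\wh I_a=\{j:|\wh f_j(e_a)|\ge1-\wh\mu\},\qquad \wh G_a=\{j:|\wh f_j(e_a)|>\wh\mu\}.
\]

\section{Statistical guarantees}\label{sec:guar}

Our tail assumption is that, for all $j\in[p]$, $\|w\|_1\le1$ and $|t|\le\gamma^{-2}$,
\begin{equation}\label{mgf}
\EE\exp\bigl[t\{X_j\,w^TX-(\Sigma w)_j\}\bigr]\le\exp\bigl\{\gamma^2t^2(w^T\Sigma w+1/n)\bigr\}.
\end{equation}
It does not require independence of $Z$ and $E$, or of the coordinates of $E$.

\begin{lemma}\label{tails}
Let $\sigma_*\ge1$ and $n\ge3$.
\begin{itemize}
\item[(a)] If $\|w^TX\|_{\psi_2}\le\sigma_*(w^T\Sigma w)^{1/2}$ for all $w$, or if $\max_j|X_j|\le\sigma_*$ almost surely, then \eqref{mgf} holds with $\gamma=c\sigma_*^2$. In particular, it holds for Gaussian $X$ with an absolute constant $\gamma$.
\item[(b)] If $\max_j\|X_j\|_{\psi_2}\le\sigma_*$, then \eqref{mgf} holds with $\gamma=c\sigma_*^2\sqrt{\log n}$.
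\end{itemize}
\end{lemma}

\subsection{Statistical guarantees for $\wh K$, $\wh f$ and $\wh I_a$}

\begin{thm}\label{forms}
Assume (i)--(iii), \eqref{mgf}, $p\ge\log n$ and $\kappa\ge c_1\delta$. With probability at least $1-p^{-5}$, we have $\wh K=K$ and, after one signed permutation of the columns of $A$,
\begin{equation}\label{band}
\max_{j\in[p]}\max_{x\in\T_*}|\wh f_j(x)-A_j^Tx|\ \le\ \wh\mu\ \le\ c\,\frac{\gamma}{\kappa}\sqrt{\frac{\log p}{n}}.
\end{equation}
In particular, $I_a\subseteq\wh I_a\subseteq\{j:|A_{ja}|\ge1-2\wh\mu\}$ for every $a$.
\end{thm}

Thus the intervals $\wh f_j(e_a)\pm\wh\mu$ cover all entries of $A$ simultaneously, and their length adapts to $\kappa$.

\subsection{Statistical guarantees for $\wh A$}

The next two theorems are our main result.

\begin{thm}\label{upper}
Under the conditions of Theorem \ref{forms}, let $A\in\mathcal A_s$. With probability at least $1-p^{-5}$, the matrix $\wh A$ satisfies (i) and
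\[
L_q(\wh A,A)\le c\,R_q(s,\kappa/\gamma)\le c\,\gamma R_q(s,\kappa)\qquad\text{for all }1\le q\le\infty .
\]
\end{thm}

\begin{thm}\label{lower}
Let $p\ge3K$, $1\le s\le K$ and $0<\kappa\le1/2$, and let $\PP_A$ be the law of $n$ independent observations from $N_p(0,\kappa AA^T+\Id/2)$. For all $1\le q\le\infty$,
\[
\inf_{\wh A}\sup_{A\in\mathcal A_s}\PP_A\bigl\{L_q(\wh A,A)\ge c\,R_q(s,\kappa)\bigr\}\ge\frac12 .
\]
\end{thm}

For Gaussian data these theorems give the minimax rate for every $\kappa\le1/2$. Indeed, if $\kappa<c_1\delta$, the term $k=1$ in \eqref{rate} is bounded below by an absolute constant, while the $p\times K$ zero matrix has loss one. In particular, the condition $\kappa\ge c_1\delta$ excludes only cases in which consistent estimation is impossible.

\begin{rem}
Put $\epsilon=\kappa^{-1}\sqrt{\log p/n}$, and let $\gamma$ be constant.
\begin{enumerate}
\item We have $R_\infty(s,\kappa)\asymp1\wedge\epsilon$ for every $s$. For $q\le2$,
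\[
R_q(s,\kappa)=\frac{s^{1/q}}{\kappa}\sqrt{\frac{\log(eK/s)+s^{-1}\log p}{n}},
\]
provided the right side is at most one when $q=1$.
\item We always have $R_q(s,\kappa)\lesssim s^{1/q}\epsilon$. Moreover, $1/\lambda_{\min}(C)\le\|C^{-1}\|_{\infty,1}$ and $\nu\le\|C\|_\infty$. With $\kappa=\lambda_{\min}(C)$, our bound is therefore never of larger order than \eqref{oldup}.
\item There is a gain already for $K=2$. If $C$ has diagonal entries $1/2$ and off-diagonal entries $1/2-\kappa$, then $\nu=\kappa$. The guarantee for LOVE needs $n\gtrsim\kappa^{-4}\log p$ and scales as $\kappa^{-2}$. Theorem \ref{upper} needs $n\gtrsim\kappa^{-2}\log p$ and scales as $\kappa^{-1}$.
\item The large set $\T_*$ serves only to obtain the exact logarithms. If it is replaced by $\{e_1,\dots,e_{\wh K}\}$, then \eqref{LP} is soft thresholding, and $|\wh A_{ja}-A_{ja}|\le|A_{ja}|\wedge2\wh\mu$ by \eqref{band}. This gives $L_q\lesssim(s\wedge\epsilon^{-1})^{1/q}\epsilon$, which is still optimal for $q=\infty$.
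\end{enumerate}
\end{rem}

The following example separates our bound from the earlier ones by a power of the dimension. For $1\le k<K$, let
\begin{equation}\label{example}
y=e_2+\dots+e_{k+1},\qquad C_k=\frac14\Id+\frac{e_1y^T+ye_1^T}{8\sqrt k},\qquad b=y-\frac{\sqrt k}{2}e_1 .
\end{equation}
The eigenvalues of $C_k$ lie in $[1/8,3/8]$, and its separation satisfies $\nu\ge1/8$. Direct calculation gives
\begin{equation}\label{exfacts}
C_kb=\tfrac3{16}y,\qquad b^TC_kb=\tfrac3{16}k,\qquad\|b\|_1\le\tfrac32k,\qquad\|b\|_\infty\ge\tfrac12\sqrt k .
\end{equation}
Hence $\|C_k^{-1}\|_{\infty,1}\ge\|b\|_\infty/\|C_kb\|_\infty\ge\frac83\sqrt k$. When $s>k$, the same lower bound applies to the reciprocal $\ell_\infty$-sensitivity, which replaces this norm in Theorem 5 of \citet{BBNW}. The proofs of both of their upper bounds use the data only through an entrywise bound on $\wh\Sigma-\Sigma$. No argument of that kind can give Theorem \ref{upper}.

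\begin{prop}\label{barrier}
Let $2\le s\le K$, $p>2K$ and $0<\eta\le1/2$. For every map $\Psi:\RR^{p\times p}\to\RR^{p\times K}$, there are $A\in\mathcal A_s$, $k<K$ and a covariance matrix $\widetilde\Sigma$ such that
\[
\|\widetilde\Sigma-(AC_kA^T+\Id/2)\|_\infty\le\eta,\qquad
L_\infty\bigl(\Psi(\widetilde\Sigma),A\bigr)\ge\tfrac18\min(\sqrt s\,\eta,\sqrt\eta).
\]
\end{prop}

The same example shows that the factor $\sqrt{\log n}$ coming from Lemma \ref{tails}(b) belongs to the problem.

\begin{prop}\label{marginal}
Let $n$ exceed an absolute constant, and let $K\ge n$, $p\ge3K$ and $\log p\le\sqrt n$. Consider all models \eqref{mod} satisfying (i)--(iii) with $\kappa=1/8$, $\nu\ge1/8$ and $\max_j\|X_j\|_{\psi_2}\le2$. Over this class,
\[
\inf_{\wh A}\sup\PP\left\{L_\infty(\wh A,A)\ge c\sqrt{\frac{\log n\,\log p}{n}}\right\}\ge\frac12 .
\]
\end{prop}

\subsection{Statistical guarantees for $\wh G_a$}

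\begin{thm}\label{clusters}
\begin{itemize}
\item[(a)] On the event of Theorem \ref{forms}, for every $a$,
\[
\{j:|A_{ja}|>2\wh\mu\}\subseteq\wh G_a\subseteq G_a,
\]
and $\wh f_j(e_a)$ has the sign of $A_{ja}$ for all $j\in\wh G_a$. Hence all clusters are recovered exactly if every non-zero $|A_{ja}|$ exceeds a sufficiently large absolute multiple of $\gamma\kappa^{-1}\sqrt{\log p/n}$.
\item[(b)] In the setting of Theorem \ref{lower}, let $p\ge9$. Every procedure fails to recover $\{G_1,\dots,G_K\}$ with probability at least $1/2$ for some $A\in\mathcal A_1$ whose non-zero entries are all at least $c(1\wedge\kappa^{-1}\sqrt{\log p/n})$.
\end{itemize}
\end{thm}

\subsection{Discussion and related work}\label{sec:related}

The model of \citet{BBNW} has been developed in several directions. \citet{BBW22} study regression on the factors, for $K<\sqrt n$. \citet{BBW23} allow pure variables with unequal loadings and dispense with the separation $\nu$; for the remaining rows of $A$ they refer to the method and guarantees of \citet{BBNW}. \citet{BB26} treat multivariate extremes and \citet{MTH26} treat functional data, both under a separation condition. We know of no earlier bound for $L_\infty$ in this model that depends on $C$ only through its smallest eigenvalue and is free of powers of $K$ and $s$.

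When $I$ is known, estimating a row of $A$ is a regression problem with errors in the variables. \citet{BRT} give bounds for such problems in terms of sensitivities. \citet{BCK} obtain coordinatewise results under sparsity assumptions that include the regressions of each covariate on the others. For an observed design, \citet{JM} avoid sparsity of the precision matrix by approximately inverting the \emph{sample} covariance matrix. Here the measurement errors enter both that matrix and the regression residual, which is why we seek an approximate inverse at the population level.

Several of our tools have earlier sources. The test \eqref{partner} is a signed form of the covariance-difference criterion of \citet{CORD}, and replicates are used to estimate noise variances by \citet{BBW23}. The retention rule in Section \ref{sec:first} adapts the robust loner test of \citet{AGKM}. We measure proximity by $d$, which makes the test valid as soon as $\kappa\gtrsim\delta$. The recursion \eqref{rec} is the exponentiated gradient method of \citet{KW}. Its analysis uses the exponential potential from approachability theory \citep{Blackwell,CBL}, which also underlies recent work on multiaccuracy and related objectives \citep{LNPR,OKK}. What we add is Lemma \ref{core}: the negative drift of the potential absorbs the sampling variance, and it controls the population residual and the Euclidean norm of the solution together. The program \eqref{LP} is in the spirit of the Dantzig selector \citep{CT} and of polyhedral estimation \citep{JN}, and the form of \eqref{rate} parallels the sequence-model rates of \citet{DJ}.

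Our optimality statement concerns classes defined by a lower bound on $\lambda_{\min}(C)$ and an upper bound on the variances. It is not a statement about each fixed $(C,\Gamma)$. For $q\le2$, the reciprocal sensitivity in Theorem 5 of \citet{BBNW} is already $O(s^{1/q}/\kappa)$, so the gain over that theorem lies in the removal of $\nu$ and in the exact logarithms. For particular nearly singular $C$, their sensitivity bound can be smaller than ours. Finally, our estimator needs known bounds on the scale and tails of $X$, its constants have not been optimized, and it costs considerably more to compute than LOVE.

\appendix
\section{Appendix}

\subsection{Proof of the result from Section \ref{sec:id}}

\begin{lemma}\label{diag}
Suppose that $\|\wh\Sigma-\Sigma\|_\infty\le\delta<\kappa$, where $\delta=0$ is allowed. Then $I\subseteq H$,
\[
\|(\wh\Sigma-\wh\Gamma-\Theta)_{HH}\|_\infty\le5\delta\qquad\text{and}\qquad\max_{i\in H}|\wh\Gamma_{ii}-\Gamma_{ii}|\le6\delta .
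\]
\end{lemma}

\begin{proof}
For $i\ne j$, put $\varsigma=\sgn(\wh\Sigma_{ij})$ and $z=A_i-\varsigma A_j$. If $i,j\in I_a$, then $|\Sigma_{ij}|=C_{aa}\ge\kappa>\delta$, so $\varsigma=A_{ia}A_{ja}$ and $z=0$. Thus \eqref{partner} holds, and $I\subseteq H$.

Now let $j$ be a partner of an arbitrary $i\in H$. If $i$ and $j$ lie in the same $I_a$, then $z=0$. Otherwise each $I_a$ contains an index $k\notin\{i,j\}$, and $|(Cz)_a|=|\Sigma_{ik}-\varsigma\Sigma_{jk}|\le4\delta$. In both cases, (i) gives $|\Theta_{ii}-\varsigma\Sigma_{ij}|=|A_i^TCz|\le4\delta$. Therefore $\bigl|\Theta_{ii}-|\wh\Sigma_{ij}|\bigr|\le5\delta$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ident}]
Apply Lemma \ref{diag} with $\wh\Sigma=\Sigma$ and $\delta=0$. It shows that $\Sigma$ determines a set $H\supseteq I$ and the matrix $\Theta_{\cdot H}$. The $j$th row of this matrix is the image of $A_j$ under the injective map $x\mapsto A_HCx$. By (i) and (ii), the convex hull of these rows and their negatives is the image of the $\ell_1$ unit ball. Its vertices are the $2K$ vectors $\pm A_HCe_a$. Choosing one vertex from each opposite pair gives a basis of their span, and the coordinates of the rows in this basis form $A$, up to a signed permutation.
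\end{proof}

\subsection{Proofs of Lemma \ref{tails} and Theorem \ref{forms}}

\begin{proof}[Proof of Lemma \ref{tails}]
Let $U=w^TX$ and $\xi=X_jU$, so that $\EE U^2=w^T\Sigma w\le1$. Under the first assumption in (a), $\|\xi\|_{\psi_1}\le\|X_j\|_{\psi_2}\|U\|_{\psi_2}\le\sigma_*^2(\EE U^2)^{1/2}$. The claim follows from the standard bound $\log\EE e^{t(\xi-\EE\xi)}\le ct^2\|\xi\|_{\psi_1}^2$, valid for $|t|\le1/(c\|\xi\|_{\psi_1})$ \citep[Section 2.7]{Ver}.

For the other cases, Taylor's formula gives
\[
\log\EE e^{t(\xi-\EE\xi)}\le\tfrac12t^2\,\EE\bigl[\xi^2e^{|t\xi|}\bigr].
\]
In the bounded case, $\xi^2e^{|t\xi|}\le e\sigma_*^2U^2$ for $|t|\le\sigma_*^{-2}$. In case (b), put $\omega=(X_j^2\vee U^2)/\sigma_*^2$. Since $\|U\|_{\psi_2}\le\sigma_*$, we have $\EE e^\omega\le4$. Let $|t|\le1/(4\sigma_*^2\log n)$. If $\omega\le4\log n$, then $\xi^2e^{|t\xi|}\le4e\sigma_*^2U^2\log n$. Otherwise,
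\[
\xi^2e^{|t\xi|}\le\sigma_*^4\omega^2e^{\omega/4}\le c\sigma_*^4e^{3\omega/4}\le c\sigma_*^4e^\omega/n .
\]
Taking expectations proves (b).
\end{proof}

For the rest of this subsection we assume the conditions of Theorem \ref{forms}. Let $c_\star\ge1$ be the absolute constant in Lemma \ref{core} below, whose value does not depend on $c_0$, $c_1$ or $\alpha$. We fix
\begin{equation}\label{constants}
c_2=\frac1{1200c_\star},\quad c_3=\frac{c_2^3}{176^2},\quad\alpha=\frac{c_2}{500},\quad c_0=100\vee c_2^{-1/2},\quad c_1=\frac{640}{\alpha^2}\vee\frac{200}{c_3}.
\end{equation}
Since $c_1\delta\le\kappa\le1$ and $p\ge2K\ge2$, we have $m\ge n/10$, $n^{-1/2}\le\delta\le1$ and $|\mathcal D|\le\log_2(1/\delta)\le\log n\le p$.

\begin{lemma}\label{bern}
Let $\wh\Sigma'$ be the average of $XX^T$ over one fold. For fixed $u\in\RR^p$ and $j\in[p]$, with probability at least $1-2p^{-20}$,
\[
|\{(\wh\Sigma'-\Sigma)u\}_j|\le\frac\delta2\Bigl(\sqrt{u^T\Sigma u}+\delta\|u\|_1\Bigr).
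\]
In particular, $\|\wh\Sigma-\Sigma\|_\infty\le\delta$ with probability at least $1-2p^{-18}$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\|u\|_1=1$. Put $V=u^T\Sigma u+1/n$ and $\ell=20\log p$. By \eqref{mgf} and Markov's inequality, for each $0<t\le\gamma^{-2}$ the deviation is at most $\gamma^2tV+\ell/(mt)$ with probability at least $1-2e^{-\ell}$. For $t=\gamma^{-2}\wedge\gamma^{-1}\sqrt{\ell/(mV)}$, this is at most
\[
2\gamma\sqrt{\ell V/m}+\gamma^2\ell/m\le\frac{29\delta}{c_0}\Bigl(\sqrt{u^T\Sigma u}+\delta\Bigr)+\frac{200\delta^2}{c_0^2}.
\]
The first claim follows from $c_0\ge100$. For the second, take $u=e_k$ and use a union bound.
\end{proof}

\begin{lemma}\label{coarse}
If $\|\wh\Sigma-\Sigma\|_\infty\le\delta$, then $\wh K=K$ and, after a signed permutation of the columns of $A$, $\|A_{S_0}-\Id\|_{\infty,1}\le3\alpha$.
\end{lemma}

\begin{proof}
By Lemma \ref{diag}, $\N$ contains every $w$ with $\|w\|_1\le4$ and $A_H^Tw=0$. Conversely, if $w\in\N$, then
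\[
\kappa\|A_H^Tw\|_2^2\le w^T\Theta_{HH}w\le4\,\|\Theta_{HH}w\|_\infty\le160\delta,
\]
so $\|A_H^Tw\|_2\le\alpha/2$ by \eqref{constants}. It follows that, for $\|x\|_1\le2$,
\begin{equation}\label{gauge}
\|A_H^Tx\|_\infty-\alpha/2\le d(x)\le\|A_H^Tx\|_1 .
\end{equation}
The left inequality uses $\|A_H^Tw\|_\infty\le\|w\|_1$. For the right one, choose $w$ supported on pure variables, with $A_H^Tw=A_H^Tx$ and $\|w\|_1=\|A_H^Tx\|_1\le2$; then $x-w\in\N$. We also use the elementary inequality
\begin{equation}\label{vertex}
\|z-e_a\|_1\le2(1-z_a)\qquad\text{when }\|z\|_1\le1 .
\end{equation}

Let $j$ be pure, say $A_j=e_a$; the case $A_j=-e_a$ is symmetric. For $y\in F_j$, \eqref{gauge} and \eqref{vertex} give $1-(A_H^Ty)_a>\alpha/2$. The same inequality holds for each $w$ in the convex hull of $F_j$, so $e_j-w\notin\N$. Thus $j$ is retained.

Suppose next that $\|A_j\|_\infty<1-3\alpha/2$. By \eqref{gauge}, $F_j$ contains $\pm e_i$ for all $i\in I$. By (i), some $w$ in its convex hull satisfies $A_H^T(e_j-w)=0$. Thus $j$ is not retained.

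Every retained $j$ therefore has a unique $a$ with $|A_{ja}|\ge1-3\alpha/2$, and $A_j$ is within $\ell_1$ distance $3\alpha$ of $e_a$ or $-e_a$. Every $a$ occurs. By \eqref{gauge}, the quantity $d(e_i-e_j)\wedge d(e_i+e_j)$ is at most $6\alpha\le1/2$ for retained indices with the same $a$, and at least $1-7\alpha/2>1/2$ otherwise. The components of the graph correspond to the factors, which proves the lemma.
\end{proof}

In the next two lemmas we condition on the folds that precede a run of the routine. Thus $S$ and $\wh\Gamma$ are fixed. We assume that $S$ consists of $K$ indices and that
\begin{equation}\label{input}
\|A_S-\Id\|_{\infty,1}\le\beta\le1/10,\qquad\max_{i\in S}|\wh\Gamma_{ii}-\Gamma_{ii}|\le6\delta .
\end{equation}
The first inequality forces the indices in $S$ to be distinct.

\begin{lemma}\label{core}
Let $\|x\|_2=1$ and $\delta\le\rho\le h\le\kappa/100$, and put
\[
W=\frac{\rho^2}{\kappa}+\kappa\beta^2+\frac{\gamma^2\log p}{nh}.
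\]
With probability at least $1-2p^{-19}$, the vector $u=u_h(x)$ satisfies
\[
\|u\|_2^2\vee u^T\Sigma_{SS}u\le\frac{c_\star W}{\kappa\rho^2},\qquad\|\Theta_{SS}u-x\|_\infty\le\frac{c_\star W}{\rho}.
\]
\end{lemma}

\begin{proof}
Put $\theta=h/\gamma^2\le1/100$ and $D=(\Gamma-\wh\Gamma)_{SS}$. Then $\Lambda_t-\Lambda_{t-1}=\theta(\phi_t-\zeta_t)$, where
\[
\phi_t=\rho x-(\Theta_{SS}+D)v_t,\qquad\zeta_t=(Y_tY_t^T-\Sigma_{SS})v_t .
\]
The vectors $v_t,\phi_t$ and the number $Q_t=v_t^T\Theta_{SS}v_t\in[0,1]$ are functions of $Y_1,\dots,Y_{t-1}$. Let $\EE_t$ denote expectation given these observations.

\emph{Step 1: drift and variance.} Since $\|v_t\|_1\le1$, \eqref{input} gives $\|(A_S-\Id)^Tv_t\|_1\le\beta$. Hence $\|v_t\|_2\le\|A_S^Tv_t\|_2+\beta\le\sqrt{Q_t/\kappa}+\beta$. As $\Gamma_{ii}\le1$ and $\kappa\le1$,
\begin{equation}\label{norms}
\|v_t\|_2^2\le2Q_t/\kappa+2\beta^2,\qquad v_t^T\Sigma_{SS}v_t\le3Q_t/\kappa+2\beta^2 .
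\end{equation}
By \eqref{mgf}, for every coordinate $a$,
\begin{equation}\label{noise}
\log\EE_te^{\pm\theta\zeta_{t,a}}\le\theta h\,(v_t^T\Sigma_{SS}v_t+1/n)\le\theta(0.03\,Q_t+W).
\end{equation}
Using $\rho\|v_t\|_2\le0.04\,\kappa\|v_t\|_2^2+6.25\,\rho^2/\kappa$ and $6\delta\le0.06\,\kappa$, we obtain
\begin{equation}\label{drift}
v_t^T\phi_t\le-Q_t+\rho\|v_t\|_2+6\delta\|v_t\|_2^2\le-0.8\,Q_t+7W .
\end{equation}
The Cauchy--Schwarz inequality gives $\|\Theta_{SS}v_t\|_\infty\le\sqrt{Q_t}$, so $\|\phi_t\|_\infty\le7\rho+\sqrt{Q_t}$. Therefore
\begin{equation}\label{second}
\theta\|\phi_t\|_\infty\le1,\qquad\theta\|\phi_t\|_\infty^2\le0.02\,Q_t+W .
\end{equation}

\emph{Step 2: the potential.} Let $\Phi_t=\sum_a\cosh(\Lambda_{t,a})$, so that $\Phi_0=K$. Write each $\cosh$ as an average of two exponentials, and use \eqref{noise} together with $e^z\le1+z+z^2$ for $|z|\le1$. By the definition of $v_t$, and then by \eqref{drift} and \eqref{second},
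\begin{align*}
\EE_t\Phi_t&\le\Phi_{t-1}\,e^{\theta(0.03Q_t+W)}\bigl(1+\theta v_t^T\phi_t+\theta^2\|\phi_t\|_\infty^2\bigr)\\
&\le\Phi_{t-1}\exp\{\theta(-0.75\,Q_t+9W)\}.
\end{align*}
Thus $\Phi_t\exp\{\theta\sum_{i\le t}(0.75\,Q_i-9W)\}$ is a supermartingale. Let a bar denote an average over $t\le m$. By Markov's inequality, with probability at least $1-p^{-20}$,
\[
\frac{\log\Phi_m}{m\theta}+0.75\,\bar Q\le9W+\frac{21\log p}{m\theta}\le219\,W,
\]
where we used $\log p/(m\theta)\le10W$. Since $\log\Phi_m\ge0\vee(\|\Lambda_m\|_\infty-\log2)$, it follows that
\begin{equation}\label{avg}
\bar Q\le cW,\qquad\|\bar\phi-\bar\zeta\|_\infty=\frac{\|\Lambda_m\|_\infty}{m\theta}\le cW .
\end{equation}

\emph{Step 3: passage to the population.} By \eqref{noise}, each of the $2K$ processes
\[
\exp\Bigl\{\theta\sum_{i\le t}(\pm\zeta_{i,a}-0.03\,Q_i-W)\Bigr\}
\]
is a supermartingale. With probability at least $1-2Kp^{-20}$, therefore,
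\[
\|\bar\zeta\|_\infty\le0.03\,\bar Q+W+20\log p/(m\theta).
\]
Together with \eqref{avg}, this gives $\|\bar\phi\|_\infty\le cW$. Now $u=\bar v/\rho$. Convexity, \eqref{norms} and \eqref{avg} give the first assertion. For the second, $\Theta_{SS}u-x=-\bar\phi/\rho-Du$, and
\[
\|Du\|_\infty\le6\rho\|u\|_2\le c\sqrt{W/\kappa}\le cW/\rho,
\]
because $W\ge\rho^2/\kappa$. The two exceptional events have total probability at most $(1+2K)p^{-20}\le2p^{-19}$.
\end{proof}

\begin{lemma}\label{routine}
Assume \eqref{input} and $|\T|\le43p^4$. Let $h_*\in\mathcal D$ be fixed, with
\begin{equation}\label{goodh}
h_*\le c_2\kappa,\qquad\kappa h_*\beta^2\le c_2\,\rho(h_*)^2 .
\end{equation}
With probability at least $1-129p^{-14}$, the routine returns $\wh h\ge h_*$, and for every $x\in\T$ there is $g\in\RR^K$ such that
\begin{equation}\label{output}
\|\wh f(x)-Ag\|_\infty\le\frac{11\delta}{\wh h},\qquad\|g-x\|_\infty\le\frac{10}{9}\left(\frac{12\rho(\wh h)}{\wh h}+\beta\right).
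\end{equation}
\end{lemma}

\begin{proof}
For $h\in\mathcal D$ and $x\in\T$, write $u=u_h(x)$, $g=CA_S^Tu$ and $z=\|\wh f^{\,h}(x)-Ag\|_\infty$. Note that $Ag=\Theta_{\cdot S}u$. The vector $u$ is independent of $\wh\Sigma'$, and $\delta\|u\|_1\le1$. Lemma \ref{bern} and \eqref{input} therefore give
\begin{equation}\label{valid}
z\le\frac\delta2\Bigl(\sqrt{u^T\Sigma_{SS}u}+1\Bigr)+6\delta\|u\|_2
\end{equation}
for all $h$ and $x$, outside an event of probability $|\mathcal D||\T|\,p\cdot2p^{-20}\le86p^{-14}$. The conclusion of Lemma \ref{core} holds for $h=h_*$ and all $x$, outside an event of probability $86p^{-15}\le43p^{-14}$. We work outside both events.

First take $h=h_*$. By \eqref{goodh} and $\gamma^2\log p/n=\delta^2/c_0^2\le c_2\rho^2$, we have $W\le3c_2\rho^2/h$. Since $3c_2c_\star=1/400$ and $h\le\kappa$, Lemma \ref{core} yields
\[
\|u\|_2\vee\sqrt{u^T\Sigma_{SS}u}\le\frac1{20h},\qquad\|\Theta_{SS}u-x\|_\infty\le\frac{\rho}{400h}.
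\]
As $h\le1/100$, \eqref{valid} gives $z\le\rho/(2h)$. Thus \eqref{accept} holds and $h_*$ is accepted.

Now let $h$ be any accepted value. Then $\|\Theta_{SS}u-x\|_\infty\le\rho/h+z$, and
\[
u^T\Sigma_{SS}u\le\|u\|_2^2+u^Tx+\|u\|_1\|\Theta_{SS}u-x\|_\infty\le3/h^2+z/\delta .
\]
Insert this in \eqref{valid} and use $\frac12\sqrt{z\delta}\le(z+\delta)/4$. The result is
\[
\tfrac34z\le\bigl(\tfrac{\sqrt3}{2}+\tfrac14+\tfrac12+6\bigr)\delta/h,
\]
so $z\le11\delta/h$. Consequently $\|A_Sg-x\|_\infty\le12\rho/h$. Finally, by \eqref{input},
\[
\|g-x\|_\infty\le12\rho/h+\beta\|g\|_\infty\le12\rho/h+\beta(1+\|g-x\|_\infty),
\]
which gives \eqref{output}.
\end{proof}

\begin{lemma}\label{tests}
Let $\wh K=K$. Then $|\T_*|\le43p^4$. If $\Delta\in\RR^K$ satisfies $|x^T\Delta|\le\eta$ for all $x\in\T_*$, then every set $T\subseteq[K]$ of size $k\ge1$ satisfies
\[
\|\Delta_T\|_2^2\le4\eta^2\left(1+\frac{k\log(eK/k)}{\log p}\right).
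\]
\end{lemma}

\begin{proof}
The number of $z\in\mathbb Z^\ell$ with $\|z\|_1\le2\ell$ is at most $2^{2\ell}(\sum_{i\in\mathbb Z}2^{-|i|})^\ell=12^\ell$. An admissible set is determined by its first element and its gaps $g_1,\dots,g_{\ell-1}$, which satisfy $p^3\prod_i(eg_i)^{-3}\ge1$. Since $12e^{-3}\sum_{g\ge1}g^{-3}<0.72$,
\[
|\T_*|\le12Kp^3\sum_{\ell\ge1}0.72^{\,\ell-1}\le43p^4 .
\]

Suppose that $T$ is admissible, $|T|=\ell$ and $\Delta_T\ne0$. Define $z_a=\sgn(\Delta_a)\lceil\sqrt\ell\,|\Delta_a|/\|\Delta_T\|_2\rceil$ for $a\in T$, and $z_a=0$ otherwise. Then $\|z\|_2\le2\sqrt\ell$, $\|z\|_1\le2\ell$ and $z^T\Delta\ge\sqrt\ell\,\|\Delta_T\|_2$. Hence $\|\Delta_T\|_2\le2\eta$.

For a general set $T=\{t_1<\dots<t_k\}$, put $t_0=0$ and assign the cost $1+\log(t_i-t_{i-1})$ to the $i$th gap. By concavity, the total cost is at most $k\log(eK/k)$. Split $T$ from left to right into maximal admissible pieces. For each piece except the last, its internal gaps and the gap that follows it together cost more than $\log p$. There are therefore at most $1+k\log(eK/k)/\log p$ pieces. Summing the squared bounds over the pieces completes the proof.
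\end{proof}

\begin{proof}[Proof of Theorem \ref{forms}]
Signed permutations of the factors preserve (i)--(iii). Condition on a first fold with $\|\wh\Sigma-\Sigma\|_\infty\le\delta$. By Lemmas \ref{diag} and \ref{coarse}, $\wh K=K$, and we may assume that $S_0$ satisfies \eqref{input} with $\beta=3\alpha$.

\emph{First run.} Choose $h_*\in\mathcal D\cap(c_2\kappa/2,c_2\kappa]$, which exists by \eqref{constants}. Since $9\alpha^2\le c_2^2/(2\cdot10^4)$ and $\rho(h_*)=h_*/100$, condition \eqref{goodh} holds. On the event of Lemma \ref{routine}, $\wh h_1\ge c_2\kappa/2$, and the vector $g$ associated with $x=e_a$ satisfies
\[
\|g-e_a\|_\infty\le\tfrac{10}9(0.12+0.1)\le\tfrac14 .
\]
By (i), for every $j$,
\[
|A_j^Tg|\le|A_{ja}|g_a+\tfrac14(1-|A_{ja}|)\le g_a-\tfrac12(1-|A_{ja}|).
\]
On the other hand, $|A_j^Tg|=g_a$ for $j\in I_a\subseteq H$. The first inequality in \eqref{output} and the definition of $j_a$ give $|A_{j_a}^Tg|\ge g_a-22\delta/\wh h_1$. Hence $1-|A_{j_aa}|\le44\delta/\wh h_1$. After changing the signs of some columns of $A$, \eqref{vertex} shows that $S_1$ satisfies \eqref{input} with
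\[
\beta=\frac{88\delta}{\wh h_1}\le\frac{176\delta}{c_2\kappa}\le\frac1{10}.
\]

\emph{Second run.} Condition on the first three folds, and choose $h_*\in\mathcal D\cap(c_3\kappa/2,c_3\kappa]$. Then $\kappa h_*\beta^2\le c_2\delta^2$, so \eqref{goodh} holds with $\rho=\delta$. By Lemmas \ref{tests} and \ref{routine}, $\wh h_2\ge c_3\kappa/2$ and, using (i),
\[
|\wh f_j(x)-A_j^Tx|\le\frac{11\delta}{\wh h_2}+\frac{10}9\left(\frac{12\delta}{\wh h_2}+\frac{88\delta}{\wh h_1}\right)\le\wh\mu\le\frac{250\,\delta}{c_3\kappa}
\]
for all $j$ and all $x\in\T_*$. This is \eqref{band}, and the statement about $\wh I_a$ follows on taking $x=e_a$. The total failure probability is at most $2p^{-18}+258p^{-14}\le p^{-5}$.
\end{proof}

\subsection{Proofs of the results for $\wh A$}

\begin{proof}[Proof of Theorem \ref{upper}]
Work on the event of Theorem \ref{forms}. Fix $j$, and put $\Delta=\wh A_j-A_j$, $R=R_q(s,\kappa/\gamma)$ and
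\[
r_k=\frac\gamma\kappa\sqrt{\frac{\log(eK/k)+k^{-1}\log p}{n}},\qquad1\le k\le K .
\]
The row $A_j$ is feasible in \eqref{LP}. Hence $\|\wh A_j\|_1\le\|A_j\|_1\le1$, and $|x^T\Delta|\le2\wh\mu$ for all $x\in\T_*$. Let $d_1\ge\dots\ge d_K$ be the ordered absolute values of the entries of $\Delta$. By Lemma \ref{tests} and \eqref{band},
\begin{equation}\label{topk}
\sum_{i\le k}d_i^2\le c\,kr_k^2,\qquad\text{and hence}\qquad d_k\le c\,r_k .
\end{equation}

The sequence $r_k$ decreases, $kr_k$ increases, and $r_1\le1$ because $\kappa\ge c_1\delta$. Let $k_*$ be the largest $k\le s$ with $kr_k\le1$. Then
\begin{equation}\label{Rlow}
k^{1/q}r_k\le R\qquad\text{for all }k\le k_* .
\end{equation}
Taking $k=1$ settles the case $q=\infty$, so let $q<\infty$.

We claim that $\|\Delta\|_1\le ck_*r_{k_*}$. If $k_*=s$, let $T$ be the support of $A_j$. The inequality $\|\wh A_j\|_1\le\|A_j\|_1$ gives $\|\Delta\|_1\le2\|\Delta_T\|_1$, which is at most $csr_s$ by \eqref{topk}. If $k_*<s$, then $\|\Delta\|_1\le2<2(k_*+1)r_{k_*+1}\le4k_*r_{k_*}$. This proves the claim, and therefore
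\[
\Bigl(\sum_{k>k_*}d_k^q\Bigr)^{1/q}\le\|\Delta\|_1^{1/q}(cr_{k_*})^{1-1/q}\le c\,k_*^{1/q}r_{k_*}\le cR .
\]

It remains to bound the first $k_*$ entries. For $q\le2$, H\"older's inequality and \eqref{topk} bound their $\ell_q$ norm by $ck_*^{1/q}r_{k_*}\le cR$. Let $q>2$, and let $k_0$ be the largest $k\le k_*$ with $k\log(eK/k)\le\log p$, or zero if there is none. By \eqref{topk}, the first $k_0$ entries have $\ell_2$ norm, and hence $\ell_q$ norm, at most $cr_1\le cR$. For $k_0<k\le k_*$ we have $d_k\le cb_k$, where
\[
b_k=\frac\gamma\kappa\sqrt{\frac{\log(eK/k)}{n}},\qquad kb_k^q\le R^q\quad(k\le k_*).
\]
Let $k_1$ be the largest $k\le k_*$ with $\log(eK/k)\ge q$, or zero if there is none. Differentiating the logarithm shows that $\sqrt k\,b_k^q$ is non-decreasing for $k\le k_1$. If $k_1\ge1$, this gives $\sum_{k\le k_1}b_k^q\le2k_1b_{k_1}^q\le2R^q$. The indices $k_1<k\le k_*$ lie in $(Ke^{1-q},K]$, so their reciprocals sum to at most $q$. Altogether,
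\[
\Bigl(\sum_{k\le k_*}b_k^q\Bigr)^{1/q}\le(2+q)^{1/q}R\le2R .
\]
Thus $\|\Delta\|_q\le cR$, with $c$ independent of $q$ and $j$. The inequality $R\le\gamma R_q(s,\kappa)$ is immediate from \eqref{rate}.
\end{proof}

For the lower bounds we use the following case of \citet[Theorem 2.5]{Tsy}.
\begin{itemize}
\item[(F)] Let $\PP_0,\dots,\PP_M$, $M\ge2$, have parameters at pairwise distance at least $2r>0$ in a semi-metric, and suppose that $\mathrm{KL}(\PP_i,\PP_0)\le10^{-3}\log M$ for all $i$. Then every estimator has error at least $r$ with probability at least $1/2$ under some $\PP_i$.
\end{itemize}
Let $A^0$ have two copies of the $K\times K$ identity matrix as its first $2K$ rows, and zeros elsewhere. For $j>2K$, let $A^{j,b}$ be obtained from $A^0$ by replacing row $j$ with $b$. The loss $L_q$ is a semi-metric. A signed permutation other than the identity moves one of the first $2K$ rows by at least one, so any two of these matrices satisfy
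\begin{equation}\label{sep}
L_q(A,A')\ge1\wedge\max_j\|A_j-A_j'\|_q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\|b\|_1\le1$, and let $Y$ consist of the first $2K$ coordinates of $X$. The laws associated with $A^{j,b}$ and $A^0$ differ only in the conditional law of $X_j$ given $Y$. Under $A^0$ this law is $N(0,1/2)$. Under $A^{j,b}$, the variable $X_j$ has variance $(1+v)/2$ and its conditional mean has variance $w/2$, where
\[
v=2\kappa\|b\|_2^2,\qquad w=\frac{2\kappa^2\|b\|_2^2}{\kappa+1/4}\le v .
\]
Using $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we obtain
\begin{equation}\label{KL}
\mathrm{KL}(\PP_{A^{j,b}},\PP_{A^0})=\frac n2\{v-\log(1+v-w)\}\le\frac n2\Bigl(w+\frac{v^2}2\Bigr)\le5n\kappa^2\|b\|_2^2 .
\end{equation}

Fix $k\le s$. Choose $k$ disjoint blocks of $\lfloor K/k\rfloor$ coordinates, and consider the vectors having one entry $\pm1$ in each block and zeros elsewhere. They correspond to words of length $k$ over an alphabet of size $N=2\lfloor K/k\rfloor\ge2\vee(K/k)$. A Hamming ball of radius $k/8$ contains at most $2^{0.55k}N^{k/8}\le N^{0.7k}$ words. A maximal set $\Omega$ of words with pairwise Hamming distances greater than $k/8$ thus has $|\Omega|\ge N^{0.3k}$, and in particular $|\Omega|\ge2$.

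Take as hypotheses $A^0$ and the $M=(p-2K)|\Omega|$ matrices $A^{j,t\omega}$, where $j>2K$, $\omega\in\Omega$ and
\[
t=c'\min\left\{\frac1k,\ \frac1\kappa\sqrt{\frac{\log(eK/k)+k^{-1}\log p}{n}}\right\}
\]
for an absolute constant $c'<1$. They all belong to $\mathcal A_s$. Since $M\ge2p/3\ge\sqrt p$ and $M\ge N^{0.3k}$, we have $\log M\ge c\{\log p+k\log(eK/k)\}$. By \eqref{KL}, each divergence is at most $5n\kappa^2kt^2\le10^{-3}\log M$ if $c'$ is small enough. By \eqref{sep}, the hypotheses are at distance at least $tk^{1/q}/8$ from each other. Apply (F) with the $k$ that attains the maximum in \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{barrier}]
Take $k=(s-1)\wedge\lfloor1/(2\eta)\rfloor$, so that $k\ge\frac14(s\wedge\eta^{-1})$, and let $b$ be as in \eqref{example}. By \eqref{exfacts}, $A^0$ and $A^{p,\eta b}$ belong to $\mathcal A_s$. With $C=C_k$ and $\Gamma=\Id/2$, their covariance matrices differ entrywise by at most $\frac3{16}(\eta\vee k\eta^2)\le\eta$. By \eqref{sep}, their $L_\infty$ distance is at least $\eta\sqrt k/2$. Let $\widetilde\Sigma$ be the covariance matrix associated with $A^0$. Then $\Psi(\widetilde\Sigma)$ is at distance at least $\eta\sqrt k/4$ from one of the two matrices.
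\end{proof}

\begin{proof}[Proof of Proposition \ref{marginal}]
Put $\pi=\log p/n\le n^{-1/2}$, $B=\sqrt{\log(1/\pi)}$, $\chi=\pi B^2$ and $k=\lfloor1/(4\chi)\rfloor$. For large $n$ we have $\pi\le1/4$ and $1\le1/(8\chi)\le k<K$. Take $y$, $b$ and $C=C_k$ from \eqref{example}. Let $\tilde y=(y^T,y^T)^T$, and let $\Sigma_Y$ be the leading $2K\times2K$ block of $A^0C(A^0)^T+\Id/2$. Since $\chi\|\tilde y\|_2^2=2k\chi\le1/2$, the matrix $\Sigma_Y-\chi\tilde y\tilde y^T$ is positive semidefinite.

Generate $X=(Y,X_{2K+1},\dots,X_p)$ as follows. With probability $1-\pi$, draw
\[
Y\sim N\bigl(0,(\Sigma_Y-\chi\tilde y\tilde y^T)/(1-\pi)\bigr)
\]
and set $X_l=0$ for $l>2K$. With probability $\pi$, set $Y=B\varepsilon\tilde y$ and $X_l=B\varepsilon\varepsilon_l$, where $\varepsilon$ and the $\varepsilon_l$ are independent signs. Under $\PP_0$ all signs are symmetric. Under $\PP_j$, for $j>2K$, the only change is that $\EE\varepsilon_j=\vartheta=1/50$.

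Under each of these laws $X$ is centered, its variances are at most $3/4$, and
\[
\EE e^{X_l^2/4}\le\pi^{3/4}+\sqrt2<2\qquad\text{for all }l\in[p].
\]
Also $\Cov(Y)=\Sigma_Y$, and the $X_l$ with $l>2K$ are uncorrelated with variance $\chi$. They are uncorrelated with $Y$, except that $\Cov(Y,X_j)=\vartheta\chi\tilde y$ under $\PP_j$. Put $t=16\vartheta\chi/3$. By \eqref{exfacts},
\[
C(tb)=\vartheta\chi y,\qquad\|tb\|_1\le2\vartheta,\qquad(tb)^TC(tb)\le\tfrac43\vartheta^2\chi<\chi .
\]
Thus $\Sigma=ACA^T+\Gamma$ with $\Gamma$ diagonal and positive definite, where $A=A^0$ under $\PP_0$ and $A=A^{j,tb}$ under $\PP_j$. To obtain the representation \eqref{mod}, let $Z=CA^T\Sigma^{-1}X+\xi$, with $\xi\sim N(0,C-CA^T\Sigma^{-1}AC)$ independent of $X$, and let $E=X-AZ$. Then $\Cov(Z)=C$, $\Cov(E)=\Gamma$ and $\Cov(Z,E)=0$.

There are $M=p-2K\ge\sqrt p$ alternatives. The divergence between the biased and the symmetric sign is at most $\vartheta^2$. By data processing, the divergence between the laws of the samples is at most $n\pi\vartheta^2=\vartheta^2\log p\le10^{-3}\log M$. By \eqref{sep}, the loading matrices are at $L_\infty$ distance at least $t\sqrt k/2\ge c\sqrt\chi$ from each other. Since $\chi\ge\log n\log p/(2n)$, the result follows from (F).
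\end{proof}

\subsection{Proof of the result for $\wh G_a$}

\begin{proof}[Proof of Theorem \ref{clusters}]
Part (a) follows from \eqref{band} with $x=e_a$. For (b), use $A^0$ and the $M=p-2K\ge\sqrt p$ matrices $A^{j,te_1}$, with $t=c(1\wedge\kappa^{-1}\sqrt{\log p/n})$. Their collections of clusters are pairwise distinct. By \eqref{KL}, the divergences are at most $10^{-3}\log M$ if $c$ is small enough. Apply (F) with the discrete metric on collections of clusters.
\end{proof}

\end{document}
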